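\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\zz{\mathbb{Z}}
\def\rr{\mathbb{R}}
\def\cc{\mathbb{C}}
\def\TT{\mathbb{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Localized solutions of non-dissipative wave schemes with analytic symbol: unavoidable in dimension two, avoidable in dimension three\\[2mm]
\large Solutions localis\'ees des sch\'emas non dissipatifs \`a symbole analytique pour l'\'equation des ondes : in\'evitables en dimension deux, \'evitables en dimension trois}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

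\begin{abstract}
We consider fully discrete, translation invariant, non-dissipative approximations of the wave equation on a uniform grid of the whole space, with any number of unknowns per node and an analytic symbol. In dimension two, we prove that the group velocities of every consistent scheme of this class are dense in the unit disc. Hence its observability constant from the exterior of the unit ball grows at least exponentially under mesh refinement, whatever the observation time. The same blow-up occurs in higher dimensions if the dispersion relation has a reflection symmetry and the physical branches are simple. Without these additional assumptions, the obstruction disappears in dimension three. For each $T>2$, the range of the continuous problem, we construct an explicit unitary scheme, of finite stencil and arbitrary order, which is uniformly observable in time $T$ with no filtering or viscosity. It has $82$ complex unknowns per node, $78$ of them auxiliary, and all are observed.

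\medskip\noindent\textbf{R\'esum\'e.}
Nous consid\'erons des sch\'emas totalement discrets pour l'\'equation des ondes, invariants par translation, non dissipatifs et \`a symbole analytique. En dimension deux, la constante d'observabilit\'e depuis l'ext\'erieur de la boule unit\'e diverge au moins exponentiellement pour tout sch\'ema consistant de cette classe. En dimension trois, pour chaque $T>2$, nous construisons un sch\'ema explicite et unitaire, comportant des inconnues auxiliaires, qui est uniform\'ement observable en temps $T$.
\end{abstract}

\section*{Version fran\c{c}aise abr\'eg\'ee}

Les discr\'etisations usuelles de l'\'equation des ondes admettent des paquets d'ondes presque immobiles, qui d\'etruisent l'observabilit\'e uniforme \cite{MZ}. En dimension un, un choix convenable du pas de temps les \'elimine \cite{NZ}. Nous cherchons si un sch\'ema non dissipatif, invariant par translation et \`a symbole analytique peut les \'eviter en dimension sup\'erieure.

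En dimension deux, la r\'eponse est n\'egative (Th\'eor\`eme \ref{nogo}). Le c\^one de lumi\`ere apporte au champ des vitesses de groupe un indice positif qu'aucun croisement de branches ne peut compenser. En dimension trois, elle est positive (Th\'eor\`eme \ref{main}). Nous d\'eformons un syst\`eme de translations, pr\`es de la fr\'equence nulle, en la somme du syst\`eme des ondes et d'un syst\`eme auxiliaire rapide. La construction utilise des courbes alg\'ebriques r\'eelles ayant beaucoup d'ovales. Les contr\^oles discrets de norme minimale de ce sch\'ema convergent alors sans filtrage (Corollaire \ref{controls}).

\section{Introduction and problem formulation}

Let $\phi$ be a finite energy solution of the Cauchy problem
\begin{equation}\label{wave}
\partial_t^2\phi-\Delta\phi=0\ \text{ in }\rr^d\times(0,T),\qquad \phi(\cdot,0)=\phi^0,\quad\partial_t\phi(\cdot,0)=\phi^1,
\end{equation}
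and set $\psi=(\partial_t\phi,\nabla\phi)$. Denote by $B$ the open unit ball and let $\Omega=\rr^d\setminus B$. Since waves travel at unit speed, for $T>2$ the energy is recovered from its part in $\Omega$:
\begin{equation}\label{obs}
\|\psi(0)\|_{L^2(\rr^d)}^2\le C(T)\int_0^T\!\!\int_\Omega|\psi|^2\,dx\,dt .
\end{equation}
By the Hilbert Uniqueness Method (HUM) \cite{Lions}, such an inequality amounts to exact controllability from $\Omega$. It is governed by the Geometric Control Condition \cite{BLR}, and it fails for $T<2$ because of solutions localized along rays \cite{Ral}.

We discretize on the grid $x_j=hj$, $j\in\zz^d$, with time step $\tau=\mu h$, where $\mu>0$ is fixed. The state at time $k\tau$ is a sequence $u^k\in\ell^2(\zz^d;\cc^n)$, which may collect several time levels and several unknowns per cell. With $\widehat u(\theta)=\sum_ju_je^{-ij\cdot\theta}$ and $\TT^d=\rr^d/2\pi\zz^d$, a translation invariant scheme reads
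\begin{equation}\label{scheme}
\widehat u^{\,k+1}(\theta)=G(\theta)\,\widehat u^{\,k}(\theta),\qquad\theta\in\TT^d .
\end{equation}
We make three assumptions on the $n\times n$ symbol $G$, which does not depend on $h$.
\begin{itemize}
\item[(H1)] \emph{Analyticity.} $G$ is real analytic on $\TT^d$.
\item[(H2)] \emph{No dissipation.} All the eigenvalues of $G(\theta)$ have modulus one.
\item[(H3)] \emph{Consistency.} As $\theta\to0$, two eigenvalues have the form $\exp(\pm i\mu|\theta|+o(|\theta|))$.
\end{itemize}
Assumption (H1) holds for every explicit scheme with finite stencil, and for every implicit one whose implicit part has an invertible symbol. Conservative semi-discretizations with invertible mass matrix are included, by taking for $G$ their exact flow over one time step. Let $\|u\|^2=h^d\sum_j|u_j|^2$, and let $\|u\|_\Omega^2$ be the same sum over $x_j\in\Omega$. We denote by $C_h(T)\in(0,\infty]$ the best constant in the analogue of (\ref{obs}),
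\begin{equation}\label{dobs}
\|u^0\|^2\le C_h(T)\,\tau\sum_{0<k\tau\le T}\|u^k\|_\Omega^2 .
\end{equation}
The scheme is \emph{uniformly observable} in time $T$ if $C_h(T)$ stays bounded as $h\to0$.

For the standard schemes this property fails \cite{Zua}. For the finite difference semi-discretization, Marica and Zuazua \cite{MZ} described wave packets with arbitrarily small group velocity, which make the constant grow faster than any power of $1/h$; see also \cite{BZ}. They pointed out that such packets can also be built for methods with a matrix symbol and several dispersion relations, and they treated discontinuous Galerkin methods in \cite{MZdg}. Recently, Li and Wang \cite{LW} obtained the lower bound $\exp(ch^{-1+\varepsilon})$ for fully discrete local discontinuous Galerkin schemes of any degree, under a strict stability margin. The usual remedies filter or damp the high frequencies \cite{Zua}, use a mass matrix that degenerates \cite{CMM}, or give up the uniform grid \cite{EMZ}.

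In dimension one there is a simpler remedy. The leapfrog scheme with $\tau=h$ transports every frequency at the exact speed (Negreanu and Zuazua \cite{NZ}). In our notation, $G=\diag(e^{i\theta},e^{-i\theta})$ is uniformly observable for $T>2$. Slow waves are normally found at an extremum of the dispersion relation. Here there is none, because the time frequency lives on a circle and winds around it. In higher dimensions the critical time step does not cure the leapfrog scheme \cite{LW}. This leaves open whether some other scheme, with more unknowns and crossing branches, could do better.

We answer this question in dimensions two and three. By a \emph{branch} we mean a real analytic function $\omega$, defined on an open subset of $\TT^d$, such that $e^{i\omega}$ is an eigenvalue of $G$. The corresponding packets move at the group velocity $-\nabla\omega/\mu$ \cite{Tre}. We denote by $\mathcal V\subset\rr^d$ the set of all the group velocities of all the branches. For the continuous equation this set is the unit sphere.

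\section{Statement of the main results}

Write $\theta=(\theta',\theta'')$ with $\theta'\in\TT^2$, and set $P(z,\theta)=\det(z-G(\theta))$.

\begin{theorem}\label{nogo}
Assume (H1)--(H3) and one of the following conditions:
\begin{itemize}
\item[(a)] $d=2$;
\item[(b)] $d\ge3$, $P(z,\theta',-\theta'')=P(z,\theta',\theta'')$, and the two eigenvalues in (H3) are algebraically simple for small $\theta=(\theta',0)\neq0$.
\end{itemize}
Then the closure of $\mathcal V$ contains the unit disc of the plane $\rr^2\times\{0\}$. For every $T>0$ there is $c>0$ such that $C_h(T)\ge e^{c/h}$ for all small $h$.
\end{theorem}

Thus, in the plane, no choice of stencil, order, time step or auxiliary unknowns removes the packets of \cite{MZ} within the class (H1)--(H3). The use of topology to force critical points of a dispersion relation goes back to Van Hove \cite{VH}, and the statement is in the spirit of the Nielsen--Ninomiya theorem \cite{NN}. The point here is that the spectrum may cover the circle and that the branches may cross in an arbitrary way.

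The invertibility of the implicit part matters. The box scheme with $\mu=1$ has the dispersion relation $\tan^2(\omega/2)=\tan^2(\theta_1/2)+\tan^2(\theta_2/2)$, which gives $|\nabla\omega|\ge1/\sqrt8$. The symbol of its implicit part is $1-\sin^2(\theta_1/2)\sin^2(\theta_2/2)$ and vanishes at $(\pi,\pi)$.

We now let $d=3$. Define the Hermitian matrix $W(\xi)$, acting on $\cc\times\cc^3$, by
\[
W(\xi)(q,v)=(\xi\cdot v,\ q\,\xi+i\,\xi\times v),\qquad\text{so that}\quad W(\xi)^2=|\xi|^2I .
\]
Since $\nabla\phi$ is curl free, $\psi=(\partial_t\phi,\nabla\phi)$ solves $\partial_t\psi=W(\nabla)\psi$. A \emph{pencil} is a linear map from $\rr^3$ to Hermitian matrices.

\begin{theorem}\label{main}
Let $d=3$, $T>2$, $\mu>0$, and let $p\ge1$ be an integer. There exist a trigonometric polynomial $G:\TT^3\to U(82)$ and a pencil $W'$ of size $78$ such that:
\begin{itemize}
\item[(i)] $G(\theta)=\exp\big(i\mu\,W(\theta)\oplus i\mu\,W'(\theta)\big)+O(|\theta|^{p+1})$ as $\theta\to0$;
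\item[(ii)] every group velocity has modulus greater than $2/T$;
\item[(iii)] the scheme (\ref{scheme}) is uniformly observable in time $T$.
\end{itemize}
\end{theorem}

This scheme is explicit, has a finite stencil, conserves $\|u^k\|$ and satisfies (H1)--(H3). By (i), if the last $78$ components vanish initially, the first four approximate $\psi$ with an error $O(h^p)$ for smooth data, and the others remain $O(h^p)$. The threshold $T>2$ is that of (\ref{obs}).

The exact controls of this scheme converge for all square integrable data. We identify sequences with functions that are constant on the cells of the grid and on the time steps. Let $\mathcal P_h$ be the $L^2$ projection on the functions that are constant on each cell.

\begin{corollary}\label{controls}
Take $T$ and $G$ as in Theorem \ref{main}, and let $\psi^0\in L^2(\rr^3;\cc^4)$. For small $h$, there is a control $f_h$ with $82$ components, supported on the nodes of $\Omega$, which drives the solution of
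\[
\widehat u^{\,k}=G\,\widehat u^{\,k-1}+\tau\widehat f_h^{\,k},\qquad u^0=\mathcal P_h(\psi^0,0),
\]
to zero at $k=\lfloor T/\tau\rfloor$. The control of minimal norm converges in $L^2(\rr^3\times(0,T))$ to $(f,0)$. Here $f$ is the control of minimal norm, supported in $\Omega$, that drives $\partial_t\psi=W(\nabla)\psi+f$ from $\psi^0$ to zero in time $T$.
\end{corollary}

The difference between the two dimensions is algebraic. Theorem \ref{nogo} rests on the fact that a binary form of degree $m$ has no more real zeros than a product of $m$ real lines. In three variables, a smoothed union of $82$ lines can have the same topology as a curve of degree $78$. This frees the four unknowns needed for $W$.

Theorem \ref{main} is an existence result. We do not estimate the stencil or optimize the number of unknowns, and we do not propose the scheme for computations. We do not know whether the auxiliary eigenvalues can be kept away from $1$ at $\theta=0$, nor what happens for $d\ge4$ when (b) fails.

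\section{The obstruction: proof of Theorem \ref{nogo}}

We use two properties of a monic polynomial whose roots are all real and whose coefficients are real analytic functions of two real variables.

First, its ordered roots are locally Lipschitz. This is Bronshtein's theorem \cite{Bro}; see also \cite{KP}.

Second, outside a closed discrete set, the roots can be labelled locally as analytic functions \cite{KP}. We recall the argument. Remove the repeated factors. Except at isolated points, the complex zero set of the discriminant is locally empty or of the form $\{s=0\}$, where $(s,t)$ are real analytic coordinates. The roots are then convergent series in some $s^{1/q}$, with coefficients analytic in $t$. All determinations are real for both signs of $s$, so only integer powers occur.

\subsection{The count of indices}

Let $d=2$. In this subsection we only use that $P$ is monic in $z$, has analytic coefficients, and has roots satisfying (H2) and (H3). Suppose that some $b\in\rr^2$ with $|b|<1$ is not in the closure of $\mathcal V$. Then
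\begin{equation}\label{gap}
|\nabla\omega+\mu b|\ge c_0>0\quad\text{for every branch }\omega .
\end{equation}
Fix $\theta_0$ and a root $e^{i\omega_0}$ of $P(\cdot,\theta_0)$ of multiplicity $m$. At $\theta_0+\zeta$, write the $m$ nearby roots as $\exp i(\omega_0-\mu b\cdot\zeta+\lambda)$. The numbers $\lambda$ are the roots of a monic polynomial $Q(\lambda,\zeta)$ with analytic coefficients and real roots, and $Q(\lambda,0)=\lambda^m$. Along branches, $\nabla\lambda=\nabla\omega+\mu b$.

By the second property, there is a finite set $\Sigma\ni0$ outside which the roots of $P$ are locally given by branches $\omega_1,\dots,\omega_n$. The function
\[
\Phi=\prod_{l=1}^n\big(\partial_1\omega_l+\mu b_1+i(\partial_2\omega_l+\mu b_2)\big)
\]
does not depend on the labelling. It is smooth and does not vanish on $\TT^2\setminus\Sigma$. By Stokes' theorem, its winding numbers around the points of $\Sigma$ add up to zero. We show that each root $e^{i\omega_0}$ at each $\theta_0\in\Sigma$ contributes a non-negative amount, and that the root $1$ at $\theta_0=0$ contributes at least $2$. This is a contradiction.

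By the first property, $\lambda=O(|\zeta|)$. Hence the Taylor series of $Q$ starts with a form $Q_m(\lambda,\zeta)$ of degree $m$. With $x_\varphi=(\cos\varphi,\sin\varphi)$, the polynomial
\[
R(y,r,\varphi)=r^{-m}Q(ry,rx_\varphi)
\]
has real roots and coefficients that are analytic across $r=0$, and $R(y,0,\varphi)=Q_m(y,x_\varphi)$. Its roots $y=\lambda/r$ are therefore Lipschitz in $(r,\varphi)$. For $r>0$ and $y'=\partial_\varphi y$, we get
\begin{equation}\label{polar}
(\partial_1+i\partial_2)\lambda=e^{i\varphi}\,(y+iy'+r\partial_ry)=e^{i\varphi}\,(y+iy'+O(r)).
\end{equation}
For small $r$, (\ref{gap}) gives $|y+iy'|\ge c_0/2$, and the term $O(r)$ does not affect winding numbers.

Follow the $m$ branches around the circle of radius $r$ until they close up. The resulting closed curves $y+iy'$ meet the imaginary axis exactly at the zeros of $y$. These zeros are simple, and each crossing is clockwise. The contribution of the $m$ branches is thus
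\begin{equation}\label{index}
m-Z/2,
\end{equation}
where $Z$ is the number of zeros of $R(0,r,\cdot)$ on the circle, counted with multiplicity.

The form $Q_m(0,\cdot)$ is not identically zero. Otherwise, choose a compact interval of angles on which the root $0$ of $Q_m(\cdot,x_\varphi)$ has constant multiplicity. On this interval, some branch $y$ tends uniformly to zero as $r\to0$. By the mean value theorem, this contradicts $|y+iy'|\ge c_0/2$.

By Hurwitz's theorem, for small $r$ the number $Z$ is at most the number of zeros of $\varphi\mapsto Q_m(0,x_\varphi)$, which is at most $2m$. So (\ref{index}) is non-negative. If $\theta_0=0$ and $\omega_0=0$, then (H3) shows that $Q_m$ vanishes for $\lambda=\mu(b\cdot\zeta\pm|\zeta|)$. Hence $Q_m(0,\zeta)$ is divisible by $|\zeta|^2-(b\cdot\zeta)^2$, which is positive definite. In this case $Z\le2(m-2)$, and (\ref{index}) is at least $2$. This proves the first assertion in case (a).

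In case (b), restrict $P$ to the torus $\theta''=0$. In the ring of analytic germs, let $P_1$ be the product of the monic irreducible factors that occur exactly once. On an open dense set, $P_1$ is the product over the simple roots of $P$. So it is globally defined, has analytic coefficients, and contains the two roots of (H3). The preceding argument applies to $P_1$. By continuity of the gradient of a branch, its group velocities can be approximated at points where the root is simple for $P$. There the branch extends analytically to $\TT^d$ and is even in $\theta''$, so $\nabla_{\theta''}\omega=0$.

\subsection{The localized solutions}

Let $\varepsilon>0$. Since $0\in\overline{\mathcal V}$, some branch satisfies $|\nabla\omega|<\varepsilon$ on an open set. Shrinking this set so that $G-e^{i\omega}$ has constant rank, we obtain an analytic eigenvector $e(\theta)\ne0$. Choose $\theta_0$ in this set, and $\rho>0$ such that $\omega$ and $e$ are holomorphic and bounded, with $|\nabla\omega|\le\varepsilon$, on the complex polydisc of center $\theta_0$ and radius $2\rho$.

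For each $m$ there is a cut-off $\chi_m$ supported in $|\theta-\theta_0|_\infty\le\rho$, equal to one for $|\theta-\theta_0|_\infty\le\rho/2$, and such that $|\partial_a^l\chi_m|\le(C_0m/\rho)^l$ for $l\le m$, with an absolute constant $C_0$ \cite[Section 1.4]{Hor}. Consider the solution $\widehat u^{\,k}=\chi_me^{ik\omega}e$. Cauchy's estimates and Leibniz' formula give
\[
|\partial_a^m\widehat u^{\,k}|\le C\,(C_1m/\rho)^me^{k\varepsilon\rho},\qquad C_1=C_0+1 .
\]
If $x_j\in\Omega$, then $|j_a|\ge1/(h\sqrt d)$ for some $a$. By Parseval's identity,
\[
\|u^k\|_\Omega\le C\,(C_1\sqrt d\,mh/\rho)^me^{k\varepsilon\rho}\|u^0\| .
\]
Let $\kappa=(C_1\sqrt d\exp1)^{-1}$, and take $\varepsilon=\kappa\mu/(2T)$ and $m=\lfloor\kappa\rho/h\rfloor$. Then $\|u^k\|_\Omega\le Ce^{-\kappa\rho/(2h)}\|u^0\|$ for $k\tau\le T$. This completes the proof of Theorem \ref{nogo}. \qed

\section{A sufficient condition for uniform observability}

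From now on $d=3$. For a smooth symbol $G:\TT^3\to U(n)$, set
\[
V(\theta,v)=-iG(\theta)^*\partial_vG(\theta).
\]
This is a pencil in $v$. Its compressions to the eigenspaces of $G(\theta)$ are the \emph{tangent pencils} at $\theta$. The expression ``$A>c$ on $E$'' refers to the quadratic form of $A$ on the unit vectors of $E$.

Let $c>0$ and let $\Sigma\subset\TT^3$ be finite and non-empty. We say that $G$ is \emph{$c$-fast} if the following conditions hold.
\begin{itemize}
\item[(F1)] For $\theta\notin\Sigma$ and each eigenspace $E$ of $G(\theta)$, there is $v\in S^2$ such that $V(\theta,v)>c$ on $E$.
\item[(F2)] For each tangent pencil $K$ at a point of $\Sigma$, each $x\in S^2$ and each eigenspace $E$ of $K(x)$, there is $v\in S^2$ such that $K(v)>c$ on $E$.
\item[(F3)] For each such $K$, there is $x\in S^2$ such that all the eigenvalues of $K(x)$ have modulus greater than $c$.
\end{itemize}
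Condition (F1) is a pointwise form of Mourre's positivity condition \cite{Mou}. Every branch has a smooth unit eigenvector $e$ on a dense open subset of its domain, and there $\partial_v\omega=\langle V(\theta,v)e,e\rangle$. So (F1) implies $|\nabla\omega|\ge c$.

\begin{lemma}\label{limit}
Let $G$ be $c$-fast, and let $G_m\to G$ in $C^1$ be unitary symbols equal to $G$ on $\Sigma$. Let $\theta_m\notin\Sigma$ tend to $\theta_0$, and let $E_m$ be non-zero subspaces converging to $E$. Assume that, for some numbers $z_m$,
\[
\|(G_m(\theta_m)-z_m)|_{E_m}\|=o(\dist(\theta_m,\Sigma)).
\]
Then $V(\theta_0,v)>c$ on $E$ for some $v\in S^2$.

In particular, a smooth unitary symbol that is close enough to $G$ in $C^1$, and has the same $1$-jet on $\Sigma$, is $c$-fast.
\end{lemma}

\begin{proof}
We may assume that $z_m\to z_0$. Then $E\subset\ker(G(\theta_0)-z_0)$, and we denote by $\Pi$ the orthogonal projection on this kernel. If $\theta_0\notin\Sigma$, we apply (F1). Otherwise write $\theta_m=\theta_0+r_mx_m$, with $r_m>0$ and $x_m\to x$ in $S^2$ along a subsequence. If $e_m\in E_m$ tends to $e\in E$, then
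\[
\Pi\big(G_m(\theta_m)-G_m(\theta_0)\big)e_m=(z_m-z_0)\Pi e_m+o(r_m).
\]
After division by $r_m$, the left-hand side tends to $iz_0K(x)e$, where $K$ is the tangent pencil. So $(z_m-z_0)/r_m$ converges and $E$ lies in an eigenspace of $K(x)$. We then apply (F2).

For the last assertion, (F2) and (F3) only depend on the $1$-jet on $\Sigma$. If (F1) failed along a sequence $G_m\to G$, the first part, applied to a convergent subsequence of offending eigenspaces, would give a contradiction.
\end{proof}

\begin{proposition}\label{criterion}
If $G$ is $c$-fast, the scheme is uniformly observable in every time $T>2\mu/c$.
\end{proposition}

\begin{proof}
We argue by contradiction and concentration in frequency, passing to subsequences without notice. Set $S=T/\mu>2/c$. Suppose that $h\to0$ and $0<\epsilon_h\to0$, and that there are solutions with $\|u^0\|=1$ and $h\sum_{0<kh\le S}\|u^k\|_\Omega^2\le\epsilon_h^2$.

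\emph{Step 1: choice of a frequency.} Let $\|\cdot\|_*$ be the norm of $\mathcal H=L^2(\rr^3,(1+|\xi|)^{-4}d\xi;\cc^n)$. Let $X\subset\mathcal H$ be the closed subspace of Fourier transforms of distributions supported in $\overline B$. Bounded subsets of $X$ are relatively compact in $L^2_{loc}$.

For $\theta\in\TT^3$, let $F^k(\xi)=\widehat u^{\,k}(\theta+h\xi)$, and define $F_\Omega^k$ in the same way from $1_\Omega u^k$. Then $F^k-F^k_\Omega\in X$, and $|F^k|$ does not depend on $k$. Integrating in $\theta$ and using Parseval's identity, we find $\theta=\theta_h$ such that, after multiplying the solution by a constant,
\begin{equation}\label{select}
\int_{|\xi|\le1}|F^0|^2d\xi=1,\qquad\|F^0\|_*^2+\epsilon_h^{-2}\,h\sum_{0<kh\le S}\|F^k_\Omega\|_*^2\le C .
\end{equation}
We may assume that $\theta_h\to\theta_0$, and that $\dist(\theta_h,\Sigma)/h$ either tends to infinity or is bounded. In the bounded case we replace $\theta_h$ by $\theta_0\in\Sigma$. This translates $\xi$ by a bounded amount, so the bounds in (\ref{select}) persist and the mass of $F^0$ in a fixed ball remains at least one.

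\emph{Step 2: the limit system.} Divide the eigenvalues of $G(\theta_h)$ into groups, with distances $O(h)$ inside each group and distances $\gg h$ between groups. Let $z_\alpha$ be an eigenvalue of the group $\alpha$ and let $\Pi_{\alpha,h}$ be the spectral projection of that group. We may assume that
\[
\Pi_{\alpha,h}\to\Pi_\alpha,\qquad h^{-1}(z_\alpha^{-1}G(\theta_h)-I)\Pi_{\alpha,h}\to iH_\alpha,
\]
where $H_\alpha$ is Hermitian on the range of $\Pi_\alpha$. Set $w^k_\alpha=z_\alpha^{-k}\Pi_{\alpha,h}F^k$. Locally uniformly in $\xi$,
\[
\frac{w_\alpha^{k+1}-w_\alpha^k}{h}=iH_\alpha w^k_\alpha+i\sum_\beta(z_\beta/z_\alpha)^k\,\Pi_\alpha V(\theta_0,\xi)w_\beta^k+o(1)|F^0| .
\]
So the $w_\alpha^k$ are uniformly Lipschitz in $s=kh$, with values in $L^2_{loc}$. They converge weakly in $\mathcal H$, for each $s\in(0,S)$, to limits $w_\alpha(s)$. By summation by parts, a term with $\beta\neq\alpha$ contributes $O(h/|z_\beta-z_\alpha|)\to0$ to the integrated equation. Hence
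\begin{equation}\label{limitsys}
\partial_sw_\alpha=i\big(K_\alpha(\xi)+H_\alpha\big)w_\alpha,\qquad K_\alpha(\xi)=\Pi_\alpha V(\theta_0,\xi)\Pi_\alpha .
\end{equation}
By (\ref{select}), for almost every $s$ the distance from $w_\alpha^{\lfloor s/h\rfloor}$ to $X$ tends to zero. For such $s$ the convergence is strong in $L^2_{loc}$. Therefore some $w_\alpha$ is non-zero, and $w_\alpha(s)\in X$ for all $s$ by continuity.

Fix this $\alpha$, and fix $\delta>0$ with $cS>2+2\delta$. Taking the inverse Fourier transform and mollifying, we obtain a smooth non-zero solution $y$ of
\[
\partial_sy=K_\alpha(\nabla)y+iH_\alpha y,\qquad 0<s<S,
\]
which takes its values in the range of $\Pi_\alpha$ and is supported in $|x|\le1+\delta$.

\emph{Step 3: such a solution does not exist.} Suppose that $\dist(\theta_h,\Sigma)/h\to\infty$. Lemma \ref{limit} gives $v\in S^2$ with $K_\alpha(v)>c$ on the range of $\Pi_\alpha$. The $L^2$ norm of $y$ is conserved, and
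\[
\frac{d}{ds}\int x\cdot v\,|y|^2dx=-\int\langle K_\alpha(v)y,y\rangle\,dx\le-c\int|y|^2dx .
\]
This forces $cS\le2+2\delta$, a contradiction.

Suppose now that $\theta_h=\theta_0\in\Sigma$. Then $H_\alpha=0$ and $K_\alpha$ is a tangent pencil. By (F3), for $v$ in an open subset of $S^2$ all the eigenvalues of $K_\alpha(v)$ have modulus greater than $c$. The Radon transform of $y$ in such a direction solves a one-dimensional system with these characteristic speeds, and it stays in an interval of length $2+2\delta<cS$. So it vanishes. The Fourier transform of $y$ is analytic and vanishes on an open cone, whence $y=0$. This is again a contradiction.
\end{proof}

\section{Construction of the scheme}

We start from the system of pure shifts with symbol $e^{iD(\theta)}$, where
\[
D(\theta)=\diag(a_l\cdot\theta)_{1\le l\le82},\qquad a_l=(-1)^l(1,l,l^2)\in\zz^3 .
\]
This configuration is due to Gale \cite{Gale}. Any three of the vectors $a_l$ are linearly independent. We shall deform $D$, near $\theta=0$, into a pencil that contains $W$.

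\subsection{A deformation on the sphere}

A smooth map $A$ from $S^2$ to Hermitian matrices is called \emph{regular} if, at each $x$, some tangential derivative of $A$ is positive definite on $\ker A(x)$. This condition is open in $C^1$, and it is invariant under congruences $A\mapsto g^*Ag$ with $g(x)$ smooth and invertible. The pencil $D$ is regular. So is every pencil formed by some of its diagonal entries, since at most two entries vanish at a point and the corresponding vectors are independent.

We say that $A$, of size $2N$, is \emph{of type $(N,J)$} if:
\begin{itemize}
\item $\det A$ vanishes exactly on the boundaries of $2J$ disjoint closed discs, with non-zero gradient there;
\item $A$ has $N$ negative eigenvalues outside the discs, $N+1$ inside $J$ of them, and $N-1$ inside the others.
\end{itemize}
Such a map is regular. All paths below are smooth.

\begin{lemma}\label{gale}
$D$ is joined by a path of regular maps to a map of type $(41,41^2)$.
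\end{lemma}

\begin{proof}
The great circles $a_l\cdot x=0$ cut $S^2$ into convex polygons. In each polygon, the set
\[
I=\{l:\ x_1+x_2l+x_3l^2<0\}
\]
is constant. It is an interval of indices or the complement of one, that is, an arc of $\zz/82\zz$. Every arc occurs in exactly one polygon. The number of negative entries of $D$ there is $41+\sum_{l\in I}(-1)^l$. It equals $41$ if the arc has even length. There are $41$ odd lengths and $41$ starting points of each parity, so it equals $42$ in $41^2$ polygons and $40$ in $41^2$ others. Around each vertex, the four values are $40,41,42,41$.

Near each vertex, take the two vanishing entries $s,t$ as coordinates and replace the block $\diag(s,t)$ by
\[
\begin{pmatrix}s&\varepsilon\beta\\ \varepsilon\beta&t\end{pmatrix},\qquad\beta=\chi(s-t)\,\chi\big((s+t)/4\big).
\]
Here $0\le\chi\le1$ is supported in $[-\delta,\delta]$ and equals one on $[-\delta/2,\delta/2]$. For small $\delta$ and $\varepsilon\ll\delta$ the map remains regular. The determinant of the block vanishes transversally on the two curves $s+t=\pm\sqrt{(s-t)^2+4\varepsilon^2\chi(s-t)^2}$. This rounds the corners of the polygons with values $40$ and $42$, and turns them into disjoint smooth discs.
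\end{proof}

\begin{lemma}\label{curve}
There is a pencil $L$ of size $78$ and type $(39,41^2)$ such that $\tr L=\tr D$.
\end{lemma}

\begin{proof}
\emph{A curve with many ovals.} We use Robinson's sextic \cite{Rob} and a substitution of Choi, Lam and Reznick \cite{CLR}. The sextic is
\[
R(x)=\sum_{\rm cyclic}x_1^2(x_1^2-x_2^2)(x_1^2-x_3^2).
\]
By Schur's inequality it is non-negative, and its zeros in the real projective plane are the ten points $(1,\pm1,\pm1)$, $(1,\pm1,0)$, $(1,0,\pm1)$, $(0,1,\pm1)$. They are non-degenerate minima. After a linear change of variables, we may assume that they all lie in $(-1,1)^2\times\{1\}$. Let $\mathcal T$ be the Chebyshev polynomial of degree $13$. The form
\[
F_0(x)=R\big(x_3^{13}\mathcal T(x_1/x_3),\ x_3^{13}\mathcal T(x_2/x_3),\ x_3^{13}\big)
\]
has degree $78$, is non-negative, and has exactly $10\cdot13^2=1690$ real projective zeros, all non-degenerate.

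Since $41^2=1681$, we can choose a quadratic form $q=(v\cdot x)^2-\gamma|x|^2$ that is positive at $41^2$ of these zeros and negative at the other nine. For small $\varepsilon>0$, the real zero set of $F_0-\varepsilon q|x|^{76}$ consists of $41^2$ small ovals, exterior to each other, and some real line avoids them. A further small perturbation gives a real form $F$ with the same properties whose complex projective curve $\Gamma$ is smooth.

\emph{A Hermitian determinant.} By Vinnikov's theorem \cite{Vin}, $F$ is a constant multiple of the determinant of a pencil $L$ of size $78$. We recall a proof in our situation. Let $g$ be the genus of $\Gamma$. A real line avoiding the ovals cuts out a divisor $\Delta+\overline\Delta$. As $K_\Gamma=\mathcal O(75)$, the line bundles
\[
\mathcal L=\mathcal O(75\Delta)\otimes\mathcal M\otimes\overline{\mathcal M}^{\,-1},\qquad\mathcal M\in{\rm Pic}^0(\Gamma),
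\]
satisfy $\mathcal L\otimes\overline{\mathcal L}\simeq K_\Gamma$. They fill a totally real torus of dimension $g$ in ${\rm Pic}^{g-1}(\Gamma)$. This torus is not contained in the theta divisor, so we may assume that $H^0(\mathcal L)=0$.

By \cite[Proposition 3.1]{Bea}, such an $\mathcal L$ is the cokernel of a matrix of linear forms $Y:\mathcal O(-2)^{78}\to\mathcal O(-1)^{78}$ on $\mathbb P^2$ with $\det Y=F$. The cokernel of the conjugate transpose $Y^*$ is $K_\Gamma\otimes\overline{\mathcal L}^{\,-1}\simeq\mathcal L$. Hence $g_1Y=Y^*g_2$ for invertible constant matrices $g_1,g_2$, and this pair is unique up to a common scalar. Taking adjoints, we see that $(g_2^*,g_1^*)$ is another such pair. So $(g_1Y)^*$ is a multiple of $g_1Y$, and a suitable multiple $L$ of $g_1Y$ is Hermitian.

\emph{Type and trace.} On $S^2$, each oval bounds two antipodal discs. The exterior of the discs is connected and symmetric, and $L(-x)=-L(x)$, so $L$ has $39$ negative eigenvalues there. This number changes by one on entering a disc, in opposite ways for antipodal discs. So $L$ is of type $(39,41^2)$.

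Every $L(y)$ with $y\ne0$ has a positive eigenvalue. Therefore $\tr e^{L(y)}-\tr D(y)$ attains its minimum at some $y\in\rr^3$, and there $\tr(L(x)e^{L(y)})=\tr D(x)$ for all $x$. We replace $L(x)$ by $e^{L(y)/2}L(x)e^{L(y)/2}$, which has the same type.
\end{proof}

\begin{lemma}\label{homotopy}
Two maps of the same type $(N,J)$, with $N\ge2$ and $J\ge1$, are joined by a path of regular maps.
\end{lemma}

\begin{proof}
After an isotopy of $S^2$, the two maps $A_0$ and $A_1$ have the same discs, with the same numbers of negative eigenvalues. We claim that each of them has a smooth \emph{adapted} orthonormal frame $(f_1,\dots,f_{2N})$. This means that, at every point, the first vectors span the negative spectral subspace and the next one spans the kernel, if there is one.

Near the closure of the exterior of the discs, the $N$ lowest eigenvalues define a smooth bundle $E$. This region retracts to a graph, so $E$ and $E^\perp$ have frames $(f_1,\dots,f_N)$ and $(f_{N+1},\dots,f_{2N})$. We normalize the total determinant to one.

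Consider a disc with $N+1$ negative eigenvalues. Near this disc, the $N+1$ lowest eigenvalues define a bundle $E'\,$. Near its boundary circle, choose a new frame $(f'_{N+1},\dots,f'_{2N})$ of $E^\perp$ whose first vector spans $E'\cap E^\perp$. Adjust the phase of $f'_{N+1}$ so that the determinant of $(f_1,\dots,f_N,f'_{N+1})$, relative to a frame of $E'$ over the disc, has winding number zero. Then adjust the phase of $f'_{2N}$ so that the total determinant is one. Both parts of the new frame now have winding number zero, so they extend over the disc as frames of $E'$ and $E'^\perp$. The old and new frames of $E^\perp$ differ by a loop in $SU(N)$. This group is simply connected, so they can be joined in a collar outside the disc. The other discs are treated symmetrically, and the claim follows.

Let $g:S^2\to U(2N)$ send the frame of $A_0$ to that of $A_1$. Then $A_0$ and $g^*A_1g$ have the same negative, null and positive subspaces, and their small eigenvalues cross zero in the same direction. So the segment between them consists of regular maps. Finally, $U(2N)$ is connected and $\pi_2(U(2N))=0$. Hence $g$ is homotopic to the identity matrix, which joins $g^*A_1g$ to $A_1$ by congruences.
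\end{proof}

On $S^2$, the matrix $W$ has the eigenvalues $1,1,-1,-1$. So $W\oplus L$ is of type $(41,41^2)$. The three lemmas give a path of regular maps $A_t$ with
\[
A_0=W\oplus L,\qquad A_1=D .
\]
Every $A_t(x)$ has eigenvalues of both signs. Hence $s\mapsto\tr(A_te^{sA_t})$ has a positive derivative and maps $\rr$ onto $\rr$. Let $s(t,x)$ be the smooth solution of $\tr(A_te^{sA_t})=\tr D(x)$; it vanishes for $t=0$ and $t=1$. Replacing $A_t$ by the congruent map $A_te^{sA_t}$, we may assume that
\begin{equation}\label{trace}
\tr A_t(x)=\tr D(x)\quad\text{for all }t\text{ and }x .
\end{equation}

\subsection{A smooth symbol}

Fix $c$ with $2\mu/T<c<\mu$. Extend the maps on $S^2$ to $\rr^3$ by positive homogeneity of degree one. We say that $A$ has \emph{speed at least $c_0$} if, for each $x\in S^2$ and each eigenspace $E$ of $A(x)$, there is a unit vector $v\in\rr^3$ with $\partial_vA(x)\ge c_0$ on $E$.

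For a non-zero eigenvalue, $v=\pm x$ gives positivity, by Euler's identity. For the zero eigenvalue, regularity does. The same $v$ works for nearby maps, points and eigenvalues, with half the constant. By compactness, there is $c_0\in(0,1]$ with the following properties.
\begin{itemize}
\item The maps $A_t$, the pencil $L$ and the subpencils $D_I=\diag(a_l\cdot x)_{l\in I}$ have speed at least $c_0$.
\item If $0$ is not in the convex hull of $(a_l)_{l\in I}$, some $v\in S^2$ satisfies $a_l\cdot v\ge c_0$ for all $l\in I$.
\item At some $x_*\in S^2$, all the eigenvalues of $L(x_*)$ and $D(x_*)$ have modulus at least $c_0$.
\end{itemize}
Choose an integer $M\ge\mu/c_0$. Let $\mathcal A_t$, $0\le t\le1$, be the path that first runs through $sW\oplus ML$, $\mu\le s\le M$, and then follows $MA_t$, smoothly reparametrized. Each $\mathcal A_t$ has speed at least $\mu$. This is clear on the second part. On the first part, take $v=\pm x$ for the eigenvalues $\pm s$; the other eigenspaces are those of $ML$. Moreover, $\tr\mathcal A_t=M\tr D$.

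Consider the symbol $e^{iMD(\theta)}$. Its eigenspaces are spanned by sets $I$ of coordinate vectors on which $Ma_l\cdot\theta$ is constant modulo $2\pi$, and its tangent pencils are the corresponding $MD_I$. Suppose that $0$ lies in the convex hull of $(a_l)_{l\in I}$. By Carath\'eodory's theorem and the independence of any three $a_l$, it lies in the interior of a tetrahedron with vertices among these vectors. Their differences then span $\rr^3$, so this happens for finitely many $\theta$ only. Let $\Sigma$ consist of these points and $0$. Then $e^{iMD}$ is $c$-fast.

Let $r_0>0$ be small, so that the ball $|\theta|\le r_0$ contains no other point of $\Sigma$. Given $\varepsilon>0$, choose a smooth function $t(r)\in[0,1]$, equal to $0$ near $r=0$ and to $1$ for $r\ge r_0/2$, with $|rt'(r)|\le\varepsilon$. This is possible because $\int_0dr/r=\infty$. Set
\[
H(\theta)=\mathcal A_{t(|\theta|)}(\theta),\qquad
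G_*(\theta)=\begin{cases}e^{iH(\theta)},&|\theta|\le r_0,\\ e^{iMD(\theta)},&\text{elsewhere in }\TT^3.\end{cases}
\]
The symbol $G_*$ is smooth, since $H=\mu W\oplus ML$ is linear near $0$.

For small $r_0$ we have $\|H\|<\pi$ in the ball. There $G_*$ and $H$ have the same eigenspaces, on which $V(\theta,v)$ and $\partial_vH$ have the same compression. With $t=t(|\theta|)$,
\[
\partial_vH(\theta)=(\partial_v\mathcal A_t)(\theta/|\theta|)+O(\varepsilon).
\]
So (F1) holds for $0<|\theta|\le r_0$ if $\varepsilon$ is small. The tangent pencil at $0$ is $\mu W\oplus ML$. It has speed at least $\mu$, and it satisfies (F3) at $x_*$. Hence $G_*$ is $c$-fast.

Finally, $e^{-iMD}G_*$ is uniformly close to the identity for small $r_0$, and it has determinant one by (\ref{trace}). Therefore
\begin{equation}\label{factor}
G_*=e^{iMD}e^{iY},
\end{equation}
where $Y$ is smooth, Hermitian and traceless on $\TT^3$.

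\subsection{A finite stencil}

The next lemma adapts the density of polynomial loops \cite[Section 3.5]{PS} and adds interpolation conditions.

\begin{lemma}\label{poly}
Let $Y$ be a smooth traceless Hermitian function on $\TT^3$, let $\Sigma$ be finite and let $p\ge1$. Then $e^{iY}$ is a limit in $C^p$ of $SU(n)$-valued trigonometric polynomials that have the same $p$-jet as $e^{iY}$ on $\Sigma$.
\end{lemma}

\begin{proof}
For orthonormal $e,f\in\cc^n$, $l\in\zz^3$ and $\alpha\in\rr$, let
\[
E(\theta)=e^{i(l\cdot\theta+\alpha)}ef^*+e^{-i(l\cdot\theta+\alpha)}fe^* .
\]
Then $E^2$ is a constant projection, and $e^{isE}=I+(\cos s-1)E^2+i\sin s\,E$ is an $SU(n)$-valued trigonometric polynomial. Adding the elements associated with $(l,\alpha)$ and $(-l,-\alpha)$ gives $2\cos(l\cdot\theta+\alpha)(ef^*+fe^*)$. So these elements span all the traceless Hermitian trigonometric polynomials. By the Lie--Trotter formula in the Banach algebra $C^p$, and by density, $e^{iY}$ is a limit in $C^p$ of finite products of factors $e^{isE}$.

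The $p$-jets on $\Sigma$ of $SU(n)$-valued maps form a finite-dimensional Lie group. Choose $E_1,\dots,E_q$ such that the jets of the $iE_l$ form a basis of its Lie algebra. The jet of $e^{is_1E_1}\cdots e^{is_qE_q}$ is then a local diffeomorphism as a function of $s$ near $0$. We can therefore correct the jets of the approximations by one such factor, with $s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{poly} to (\ref{factor}). Since $Ma_l\in\zz^3$, we obtain a unitary trigonometric polynomial $G$, as close to $G_*$ in $C^1$ as we wish, with the same $p$-jet on $\Sigma$. This gives (i) with $W'=ML/\mu$. By Lemma \ref{limit}, $G$ is $c$-fast. Its group velocities have modulus at least $c/\mu>2/T$, which is (ii). Proposition \ref{criterion} gives (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{controls}]
Let $\mathcal G_h$ be the unitary operator on $L^2(\rr^3;\cc^{82})$ with Fourier multiplier $G(h\xi)$. Let $\Omega_h$ be the union of the cells centered at the nodes of $\Omega$. The Gramian
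\[
\Lambda_h=\tau\sum_{0<k\tau\le T}\mathcal G_h^{-k}1_{\Omega_h}\mathcal G_h^k
\]
has norm at most $T$ and preserves the range of $\mathcal P_h$. By (iii), it is uniformly coercive on this range. The control of minimal norm is $f^k_h=-1_{\Omega_h}\mathcal G_h^k\varphi_h$, where $\varphi_h=\mathcal P_h\varphi_h$ solves $\Lambda_h\varphi_h=u^0$.

By (i), $\mathcal G_h^k$ converges strongly, as $k\tau\to t$, to the group generated by $(W\oplus W')(\nabla)$. So $\Lambda_h$ converges strongly to the Gramian $\Lambda$ of this group, which is coercive and block diagonal. With $\varphi=\Lambda^{-1}(\psi^0,0)$,
\[
\|\varphi_h-\mathcal P_h\varphi\|\le C\,\|u^0-\Lambda_h\mathcal P_h\varphi\|\to0 .
\]
Hence $f_h$ converges to the HUM control of the limit system, which is $(f,0)$.
\end{proof}

\end{document}
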